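\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\title{A remainder term for the eleven-variable Vasc inequality, with sharp analogues for even $n\geq12$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We strengthen the eleven-variable Vasc inequality to
\[
 \sum_i\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}\ \geq\
 \frac1{49}\Bigl(\sum_i\frac{x_i+x_{i+1}}{x_{i+1}+x_{i+2}}-11\Bigr)
\]
for nonnegative variables with positive denominators. The right side is
positive unless the tuple is constant, so the equality case of the Vasc
inequality follows. The best coefficient lies between $0.02042$ and
$0.02048$. The proof is independent of the earlier computer certificates;
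its finite part consists of two small tables and a few further evaluations.
For the same inequality in $n$ variables, we show that the best coefficient
is exactly $1-1/\sin(2\pi/n)$ when $n\geq12$ is even, and we find its
leading asymptotic term when $n$ is odd.
\end{abstract}

\section{Introduction}\label{sec:intro}
We prove the eleven-variable Vasc inequality with a positive remainder and
determine the best coefficient of that remainder to within $6\cdot10^{-5}$.
Let $n\geq3$, take indices modulo $n$, and let $\Omega_n$ be the set of
$x\in\R_{\geq0}^n$ with $x_i+x_{i+1}>0$ for all $i$. Define
\[
 C_n(x)=\sum_{i=1}^n\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}},\qquad
 R_n(x)=\sum_{i=1}^n\frac{x_i+x_{i+1}}{x_{i+1}+x_{i+2}}-n.
\]
By the arithmetic--geometric mean inequality, $R_n\geq0$, with equality
exactly when $x_i=x_{i+2}$ for all $i$. In that case $C_n=0$ as well. Put
\[
 c_n=\inf\{C_n(x)/R_n(x):x\in\Omega_n,\ R_n(x)>0\}.
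\]
The Vasc inequality $C_n\geq0$ is the assertion $c_n\geq0$.

\begin{theorem}\label{thm:main}
For $n\in\{3,5,7,9,11\}$ and every $x\in\Omega_n$,
\[
 C_n(x)\geq\tfrac1{49}R_n(x),
\]
with equality only for constant tuples. In particular, $C_{11}(x)>0$ for
every nonconstant $x\in\Omega_{11}$. Moreover, $0.02042<c_{11}<0.02048$.
\end{theorem}

The Vasc inequality fails for $n\geq12$. The second theorem gives the
inequality that replaces it. On the parallelogram
$D=\{(\kappa,\sigma):|\sigma|\leq1,\ |\kappa-\sigma|\leq\sqrt2\}$, set
\[
 I(\kappa,\sigma)=\int_{-1}^1
 \frac{\sqrt{1+u^2-(\kappa u^2-\sigma)^2}}{1+u^2}\,du,\qquad
 \Lambda=4\max_D\kappa I(\kappa,\sigma).
\]
Quadrature gives $\Lambda\approx12.54$; this decimal value is not used below.

\begin{theorem}\label{thm:large}
\textup{(a)} For every even $n\geq12$, one has $c_n=1-1/\sin(2\pi/n)$.

\textup{(b)} As $n\to\infty$ through odd integers, $c_n/n\to-1/\Lambda$.
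\end{theorem}

Both proofs study a minimizer of $C_n-cR_n$. For odd $n$, a
second-variation identity shows that a nonconstant minimizer has a zero
coordinate. In eleven variables, a Lagrange multiplier and a rearrangement
turn the boundary problem into a recurrence with one free initial value.
Minimality confines that value to an interval on which a few evaluations
settle the sign. For even $n$, the first-order conditions bound the rate at
which an associated plane polygon can turn, and no numerical work is needed.

\subsection{Related work and contribution}
Guo, Qiu, Cao and Feng \cite{GQCF} proved $C_9\geq0$. Their paper also
records the earlier cases $n=3,4,5,7$ and the counterexamples for even
$n\geq6$ and odd $n\geq13$. The remaining case $C_{11}\geq0$ was proved
independently by Xu and Yu \cite{XY}, using $10!$ ordering regions, and by
Guo, Qiu, Cao, Feng and Gao \cite{GQCFG}, using $606$ certificate matrices
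and a Lean formalization. These theorems assert nonnegativity only, and
\cite{GQCFG} leaves the equality case aside. Theorem~\ref{thm:main} implies
all three and uses none of them.

Since $C_n+R_n=2\sum_i x_i/(x_{i+1}+x_{i+2})-n$, Shapiro's cyclic inequality
is the assertion $c_n\geq-1$. Its last valid even case, $n=12$, is due to
Godunova and Levin \cite{GL}, with an analytic proof by Bushell and McLeod
\cite{BM}. Theorem~\ref{thm:large}(a) contains this case in the form
$c_{12}=-1$. Elbert \cite{El} determined $\lim n^{-1}\inf C_n$, which
measures the failure of the Vasc inequality additively rather than
against $R_n$.

Several tools come from the literature on Shapiro's problem. The reduction
to the boundary is Nowosad's argument \cite{No}; see also Yamagami
\cite{Ya}. Rearrangement of consecutive ratios goes back to Drinfeld
\cite{Dr}, and shooting to Troesch \cite{Tr}. Our test tuples for even $n$
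are perturbations of an alternating tuple, as in Searcy and Troesch
\cite{ST}. Lemma~\ref{lem:turn} is modeled on Fenchel's theorem on the total
curvature of closed curves. The new steps are the global analysis of the
boundary problem, the multiplier bounds leading to the exact even constants,
and the limiting variational problem for odd $n$.

\section{Reduction to a boundary face}\label{sec:reduction}
For $x\in\Omega_n$, put
\[
 y_i=x_i+x_{i+1},\quad r_i=\frac{y_i}{y_{i+1}},\quad \xi_i=r_i-1,\quad
 p_i=\frac{x_{i+1}}{y_i},\quad q_i=1-p_i.
\]
Then $q_{i+1}=r_ip_i$, $\xi_iy_{i+1}=x_i-x_{i+2}$ and $\prod_i r_i=1$. Hence
$C_n=R_n-U_n$, where
\begin{equation}\label{eq:RU}
 R_n=\sum_i\xi_i=\sum_i(r_i-1-\log r_i),\qquad
 U_n=\sum_i(1-2p_i)=\sum_i p_i\xi_i.
\end{equation}
For $b>0$ define $F_b=R_n-bU_n$, and write $\beta=2b$ throughout. Thus
\begin{equation}\label{eq:equiv}
 F_b\geq0\text{ on }\Omega_n\quad\Longleftrightarrow\quad c_n\geq1-1/b.
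\end{equation}

\begin{lemma}\label{lem:boundary}
The function $F_b$ attains its minimum on $\Omega_n$. If $n$ is odd, every
nonconstant minimizer has a zero coordinate.
\end{lemma}
\begin{proof}
Normalize $y_1=1$. Since $|U_n|\leq n$, an upper bound for $F_b$ confines all
$r_i$, and hence all $y_i$, to a compact subset of $(0,\infty)$. The
normalized sublevel sets are therefore compact.

Let $n$ be odd and $(Sx)_i=x_{i+1}$. Then $1+S$ is invertible, and
$K=(1-S)(1+S)^{-1}$ is antisymmetric and annihilates constant vectors. On
positive tuples we may use the coordinates $t_i=\log y_i$, in which $F_b$
equals
\[
 \Phi(t)=\sum_{i,j}T_{ij}\exp(t_j-t_i),\qquad T=S^{-1}-1-bK.
\]
The row and column sums of $T$ vanish, so $\Phi'(0)=0$. Suppose that
$t=\log y$ is a local minimizer. Multiply the identity
\[
 (y_j/y_i+1)(y_j-y_i)^2=(y_j/y_i-1)(y_j^2-y_i^2)
\]
by $T_{ij}$ and sum. The right side becomes $\Phi'(t)-\Phi'(0)$ applied to
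the vector $(y_i^2)_i$, which is zero. By the antisymmetry of $K$, the left
side becomes $\Phi''(t)[y,y]+\sum_i(y_i-y_{i-1})^2$. Both terms are
nonnegative, so $y$ is constant, and so is $x$.
\end{proof}

\section{Chains and their recurrence}\label{sec:chains}
In this section and the next, fix $n=11$ and
\[
 b=1.02085,\qquad \beta=2.0417,\qquad \mu=0.68,\qquad
 \psi(r)=r-1-\mu\log r.
\]
The minimum of $\psi$ is $\eta=\psi(\mu)=-0.0577495\ldots$.

\subsection{Opening the cycle}
For $k\in\{3,5,7,9,11\}$, a \emph{chain of length $k$} is a sequence
$(p_1,\ldots,p_k)$ with $p_1=1$, $p_k=0$ and all other entries in $(0,1)$.
Put $r_i=(1-p_{i+1})/p_i$, and define its partial costs and its cost by
\begin{equation}\label{eq:cost}
 V_j=\sum_{i=1}^{j-1}\psi(r_i)+b\sum_{i=2}^j(2p_i-1),\qquad
 W=V_k+b+\frac{13-k}2\,\eta.
\end{equation}

\begin{lemma}\label{lem:chain}
Some chain minimizes $W$ among the chains of all five lengths and satisfies
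$p_1\geq p_3\geq\cdots\geq p_k$. Its cost is a lower bound for $F_b$ on the
face $x_1=0$ of $\Omega_{11}$.
\end{lemma}
\begin{proof}
On this face $p_1=1$ and $p_{11}=0$. As $\prod r_i=1$ and
$\psi(r_{11})\geq\eta$,
\[
 F_b(x)\geq\mathcal W(x):=\sum_{i=1}^{10}\psi(r_i)
       +b\sum_{i=2}^{10}(2p_i-1)+\eta.
\]
The normalized sublevel sets of $\mathcal W$ are compact, as before. Every
chain cost is a value of $\mathcal W$: the chain determines
$(0,x_2,\ldots,x_k)$ up to scale, and we append the pairs
$(0,x_k/\mu),(0,x_k/\mu^2),\ldots$ until there are eleven entries.

The tuples with $x_2,\ldots,x_{11}>0$ are dense in the face, and up to scale
they correspond to arbitrary $p_2,\ldots,p_{10}\in(0,1)$. For them,
$\mathcal W$ is $\sum_{i=1}^{10}(1-p_{i+1})/p_i$ plus a symmetric function of
$p_2,\ldots,p_{10}$. Sort the two parity classes so that
\[
 p_1\geq p_3\geq\cdots\geq p_{11},\qquad p_2\leq p_4\leq\cdots\leq p_{10}.
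\]
By the rearrangement inequality, neither the sum over odd $i$ nor the sum
over even $i$ increases. Passing to a limit, we obtain a minimizer of
$\mathcal W$ with this ordering.

Now $x_i=0$ exactly when $p_i=1$. The zeros among $x_1,\ldots,x_{12}$ thus
have indices $1,3,\ldots,a$ and $d,d+2,\ldots,12$. No two zeros are adjacent,
so $k=d-a\geq3$, and $(p_a,\ldots,p_{d-1})$ is a chain of length $k$. Half of
the other $11-k$ ratios in $\mathcal W$ equal one, and each of the rest
contributes at least $\eta$. The terms $2p_i-1$ with $p_i\in\{0,1\}$ cancel.
Hence this chain has cost at most $\min\mathcal W$, which proves the lemma.
\end{proof}

Fix such a chain and call it the \emph{optimal chain}. We must show that its
cost is positive.

\subsection{First and second variations}
Put $z_j=\beta-(r_{j-1}-\mu)/(1-p_j)$, which is $\partial V_j/\partial p_j$.
For $2\leq j\leq k-1$, the equation $\partial W/\partial p_j=0$ reads
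$r_j=\mu+p_jz_j$. The optimal chain is therefore generated from $s=r_1$ by
\begin{equation}\label{eq:rec}
\begin{gathered}
 p_2=1-s,\qquad z_2=\beta-1+\mu/s,\\
 r_j=\mu+p_jz_j,\qquad p_{j+1}=1-p_jr_j,\qquad z_{j+1}=\beta-z_j/r_j.
\end{gathered}
\end{equation}
From now on $p_j,z_j,r_j,V_j$ denote the functions of $s$ defined by
\eqref{eq:rec} and \eqref{eq:cost}. We write $s_*\in(0,1)$ for the parameter
of the optimal chain, so that $p_k(s_*)=0$. Define
\begin{equation}\label{eq:JL}
 L_2=-\frac{\mu}{s^2},\qquad J_j=2r_j-\mu-p_j^2L_j,\qquad
 L_{j+1}=\frac{\mu L_j+z_j^2}{r_j^2J_j}.
\end{equation}
Wherever these are defined, differentiation in $s$ gives
\begin{equation}\label{eq:dots}
 \dot z_j=-L_j\dot p_j,\qquad \dot p_{j+1}=-J_j\dot p_j,\qquad
 \dot V_j=z_j\dot p_j.
\end{equation}
The last identity uses stationarity in $p_2,\ldots,p_{j-1}$.

The functions $r_2=(\beta-1)(1-s)+\mu/s$ and
$J_2=2r_2-\mu+\mu(1-s)^2/s^2$ are positive and decreasing on $(0,1)$, and
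\begin{equation}\label{eq:L3}
 L_3=\frac{\beta-1}{r_2J_2}\cdot
     \frac{(\beta-1)s+2\mu}{(\beta-1)s(1-s)+\mu}>0.
\end{equation}
Thus $p_3$ increases and $z_3$ decreases on $(0,1)$, and $L_3$ increases on
$[\frac12,1)$.

The Hessian of $W$ in $p_2,\ldots,p_{k-1}$ is tridiagonal, with off-diagonal
entries $1/p_j^2$. Differentiate the stationarity equations in $s$ and
eliminate from the top; by \eqref{eq:dots}, the successive pivots are
$J_j/p_j^2$. A positive semidefinite tridiagonal matrix with nonzero
off-diagonal entries has positive pivots, except that the last may vanish.
Consequently, at $s=s_*$,
\begin{equation}\label{eq:stable}
 J_j>0\ \ (2\leq j\leq k-2),\qquad J_{k-1}\geq0,\qquad
 L_j>0\ \ (3\leq j\leq k-1).
\end{equation}

\section{The boundary certificate}\label{sec:certificate}
Table~\ref{tab:orbits} lists values of the recurrence \eqref{eq:rec}. We
first restrict the two ends of the optimal chain, then prove monotonicity
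between the tabulated parameters, and finally estimate the cost.

\begin{table}[ht]
\centering\small
\caption{Values of \eqref{eq:rec}, rounded to four decimals.}
\label{tab:orbits}
\begin{tabular}{@{}crrrrrrr@{}}
\toprule
$s$&0.5&0.58&0.64&0.67&0.68&0.694&0.72\\
\midrule
$p_3$&0.0596&0.3238&0.4825&0.5516&0.5733&0.6026&0.6539\\
$z_3$&0.7648&0.6664&0.5779&0.5280&0.5104&0.4850&0.4349\\
$p_4$&&0.7099&0.5374&0.4642&0.4424&0.4141&0.3694\\
$z_4$&&1.2978&1.4390&1.4981&1.5169&1.5429&1.5907\\
$p_5$&&$-0.1368$&0.2191&0.3615&0.4024&0.4539&0.5318\\
$z_5$&&1.2313&1.0515&0.9525&0.9189&0.8719&0.7868\\
$p_6$&&&0.8006&0.6297&0.5776&0.5118&0.4159\\
$z_6$&&&0.8866&1.1118&1.1663&1.2312&1.3254\\
$p_7$&&&$-0.1126$&0.1310&0.2181&0.3296&0.4879\\
$z_7$&&&1.4037&1.2361&1.1801&1.1019&0.9652\\
$p_8$&&&&&0.7955&0.6562&0.4384\\
$z_8$&&&&&0.7828&0.9854&1.2031\\
$p_9$&&&&&$-0.0364$&0.1295&0.4706\\
$z_9$&&&&&1.4408&1.2989&1.0454\\
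\bottomrule
\end{tabular}
\end{table}

\subsection{The two ends of the optimal chain}
\begin{lemma}\label{lem:end}
If $k\geq5$, then $p_j(s_*)>1/7$ for every odd $j\leq k-2$.
\end{lemma}
\begin{proof}
Work at $s_*$ and put $a=p_{k-1}$. Then $r_{k-1}=1/a$, and
\[
 h:=\frac{z_{k-2}}{r_{k-2}}=\beta-\frac1{a^2}+\frac\mu a,\qquad
 r_{k-2}=\mu+(1-a)h.
\]
The expression for $h$ increases in $a$ and equals $1.5127\ldots$ at $a=7/8$.
By \eqref{eq:JL} and \eqref{eq:stable},
\[
 \frac2a-\mu\ \geq\ a^2L_{k-1}\ \geq\ \frac{a^2h^2}{\mu+2(1-a)h}.
\]
If $a\geq7/8$, this gives
$a^2\leq(2/a-\mu)\bigl(\mu/h^2+2(1-a)/h\bigr)<0.75$, a contradiction. Hence
$a<7/8$ and $1/p_{k-2}=\mu/(1-a)+h<5.44+1.513<7$. The ordering in
Lemma~\ref{lem:chain} gives the claim for smaller odd $j$.
\end{proof}

\begin{lemma}\label{lem:start}
If $k\geq5$, then $0.5<s_*<0.72$.
\end{lemma}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:end} and $p_3(0.5)<1/7$. On
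$[0.5,s_*]$, regard $z_3$ as a function of $p_3$. It is decreasing and
concave by \eqref{eq:L3}. So $r_3=\mu+p_3z_3$ is concave, and it is positive
because it is positive at both ends. The derivative of $\log(p_3r_3)$ with
respect to $p_3$, namely $J_3/(p_3r_3)$, is therefore decreasing. Since
$J_3(s_*)>0$, we obtain $\dot p_4<0$ on $[0.5,s_*]$.

Deleting $p_2,p_3$ gives a chain of length $k-2$ and lowers the cost by
$\Delta(s_*)$, where
\[
 \Delta=\psi(r_1)+\psi(r_2)+\psi(r_3)+\beta(p_2+p_3-1)-\psi(1-p_4)-\eta.
\]
By \eqref{eq:dots}, $\dot\Delta=(1-1/p_3)\dot p_4>0$ on $[0.5,s_*]$. Direct
evaluation gives $\Delta(0.72)=0.0030\ldots>0$. Thus $s_*\geq0.72$ would
contradict optimality.
\end{proof}

\subsection{Bounds between the tabulated parameters}
\begin{lemma}\label{lem:rect}
If $(p_j,z_j)$ lies in $[\frac17,0.33]\times[0,0.8]$ or in
$[\frac17,0.22]\times[0,1.237]$, then $p_{j+2}<0$.
\end{lemma}
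\begin{proof}
We have $p_{j+2}=1-G(p_j,z_j)$, where
\[
 G(p,z)=P(\mu+PZ),\qquad P=1-p(\mu+pz),\qquad Z=\beta-\frac z{\mu+pz}.
\]
On both rectangles $P$ and $Z$ are positive and decrease in $z$, so $G$
decreases in $z$. For fixed $z$, both are concave in $p$, with $P$ decreasing
and $Z$ nondecreasing. Hence $PZ$ and $\log G$ are concave in $p$. It
suffices to evaluate
\[
 G(\tfrac17,1.237)>1.05,\qquad G(0.22,1.237)>1.001,\qquad
 G(0.33,0.8)>1.03.\qedhere
\]
\end{proof}

\begin{table}[ht]
\centering\small
\caption{Pairs $\overline L_j,\ \underline J_j$ on four intervals of $s$.}
\label{tab:slopes}
\begin{tabular}{@{}ccccc@{}}
\toprule
$j$&$[0.58,0.64]$&$[0.64,0.68]$&$[0.68,0.694]$&$[0.694,0.72]$\\
\midrule
3&0.67,\ 0.89&0.84,\ 0.89&0.91,\ 0.90&1.06,\ 0.75\\
4&1.31,\ 1.41&1.16,\ 1.61&1.06,\ 1.72&1.42,\ 1.57\\
5&&1.07,\ 0.90&1.05,\ 1.16&1.40,\ 0.99\\
6&&2.53,\ 0.08&1.25,\ 1.45&1.56,\ 1.29\\
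7&&&0.97,\ 1.05&1.48,\ 0.96\\
8&&&2.26,\ 0.27&2.22,\ 0.58\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:slopes}
For each entry of Table~\ref{tab:slopes}, one has $0<L_j\leq\overline L_j$
and $J_j\geq\underline J_j$ on the whole interval. On that interval,
$p_i$ and $z_i$ are strictly monotone for $3\leq i\leq j+1$.
\end{lemma}
\begin{proof}
The bound $\overline L_3$ is the value of \eqref{eq:L3} at the right endpoint,
rounded up. Suppose that $0<L_j\leq\overline L_j$ and that $\dot p_j$ does
not vanish. Then $p_j$ and $z_j$ are monotone, so their extreme values appear
in Table~\ref{tab:orbits}. With $\rho=\mu+(\min p_j)(\min z_j)$, we have
$r_j\geq\rho$ and
\begin{equation}\label{eq:ruleJ}
 J_j\geq2\rho-\mu-(\max p_j)^2\,\overline L_j.
\end{equation}
When the right side is at least $\underline J_j>0$, equations \eqref{eq:JL}
and \eqref{eq:dots} show that $L_{j+1}>0$ and that $\dot p_{j+1}$ and
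$\dot z_{j+1}$ do not vanish. Since $0<z_j/r_j=\beta-z_{j+1}$,
\begin{equation}\label{eq:ruleL}
 L_{j+1}\leq
 \frac{\mu\overline L_j/\rho^2+(\beta-\min z_{j+1})^2}{\underline J_j}.
\end{equation}
Each column of Table~\ref{tab:slopes} follows by applying these two rules
alternately, allowing an error of $5\cdot10^{-5}$ in Table~\ref{tab:orbits}
and rounding outward.
\end{proof}

\subsection{The sign on the boundary face}
\begin{proposition}\label{prop:face}
If $x\in\Omega_{11}$ has a zero coordinate, then $F_b(x)>0$ for $b=1.02085$.
\end{proposition}
\begin{proof}
By cyclic invariance and Lemma~\ref{lem:chain}, it suffices to prove $W>0$
for the optimal chain. If $k=3$, then $0.45<s_*<0.5$, because
$p_3(0.45)<0<p_3(0.5)$. Hence
\[
 W=\psi(s_*)+\psi\Bigl(\frac1{1-s_*}\Bigr)+b(1-2s_*)+5\eta
   >\psi(1.8)+6\eta>0.05.
\]

Let $k\geq5$, so that $0.5<s_*<0.72$. We combine Lemmas~\ref{lem:end},
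\ref{lem:rect} and \ref{lem:slopes} with Table~\ref{tab:orbits}. If
$s_*\leq0.58$, then $(p_3,z_3)$ lies in the first rectangle and $p_5<0$, which
is impossible. If $k\geq7$ and $0.58<s_*\leq0.64$, then $(p_5,z_5)$ lies in
the second rectangle, which is again impossible. If $k\geq9$, then $p_7>1/7$
forces $s_*>0.67$, and $s_*\leq0.68$ would put $(p_7,z_7)$ in the second
rectangle. If $k=11$, then $p_9>1/7$ forces $s_*>0.694$. Thus, for
$k=5,7,9,11$ respectively, $s_*$ lies in
\begin{equation}\label{eq:ranges}
 [0.58,0.72],\qquad[0.64,0.72],\qquad[0.68,0.72],\qquad[0.694,0.72].
\end{equation}

\emph{The length $k=11$ does not occur.} Let $\Gamma_7$ be the curve
$(p_7,z_7)$ for $s\in[0.67,0.72]$, and let $\Gamma_9$ be the curve
$(p_9,z_9)$ for $s\in[0.694,0.72]$. Both are graphs over the $p$-axis. Their
common domain is $[p_7(0.67),p_9(0.72)]$, which contains $p_9(s_*)$. The
recurrence can be reversed by
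\[
 r_j=\mu+(1-p_{j+1})(\beta-z_{j+1}),\qquad p_j=\frac{1-p_{j+1}}{r_j},\qquad
 z_j=r_j(\beta-z_{j+1}).
\]
A common point of the curves would therefore give
$(p_4,z_4)(s)=(p_2,z_2)(s')$, and then $p_3(s)=1$. As $p_3<0.66$ in this
range, the curves are disjoint. Over $p=p_9(0.72)$, the bound $L_7\leq1.48$
shows that $\Gamma_7$ has height at most $0.9653+1.48\cdot0.0175<1$, whereas
$z_9(0.72)>1$. So $\Gamma_9$ lies above $\Gamma_7$.

Regard $V_7$ and $V_9$ as functions of the common coordinate $p$. By
\eqref{eq:dots}, both $V_9$ and $V_9-V_7$ increase. To four decimals,
$V_9=-0.7310$ at $s=0.694$ and $V_7=-0.6748$ at $s=0.67$. Since
$p_9(0.694)<p_7(0.67)$, it follows that $V_9-V_7-\eta>0.001$ on the common
domain. Choose $s'$ with $p_7(s')=p_9(s_*)$, and replace the first nine
entries of the optimal chain by $1,p_2(s'),\ldots,p_7(s')$. The result is a
chain of length nine with smaller cost, a contradiction.

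\emph{The lengths $k=5,7,9$.} For $s$ in the corresponding interval
\eqref{eq:ranges}, let $W_k(s)$ be the cost of the chain
$(1,p_2(s),\ldots,p_{k-1}(s),0)$. This chain is stationary except in its last
free entry, where the partial derivative is $-p_k(s)/p_{k-1}(s)^2$. Hence
\[
 \dot W_k=\frac{p_k\dot p_k}{p_{k-1}^2J_{k-1}}.
\]
The tables give $p_{k-1}^2J_{k-1}\geq0.36^2\cdot0.08>0.01$, and $p_k$ is
monotone. Integration from $s_*$ gives $W\geq W_k(s)-50p_k(s)^2$ for every $s$
in the interval. We use the following evaluations.
\begin{center}
\begin{tabular}{@{}clll@{}}
\toprule
$k$&$s$&$|p_k(s)|$&$W_k(s)$\\
\midrule
5&0.6&$<0.011$&$>0.047$\\
7&0.655&$<0.0011$&$>0.005$\\
9&0.6839&$<0.0003$&$>0.000017$\\
\bottomrule
\end{tabular}
\end{center}
Each row gives $W>10^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constant tuples have $F_b=0$. By Lemma~\ref{lem:boundary} and
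Proposition~\ref{prop:face}, they are the only minimizers on $\Omega_{11}$
when $b=1.02085$. So \eqref{eq:equiv} gives
$c_{11}\geq1-1/1.02085>0.02042>1/49$. Replacing the entries $x_1,x_2$ by
$x_1,x_2,x_1,x_2$ preserves $C_n$, as recorded in \cite{GQCF}, and it also
preserves $R_n$. Hence $c_n\geq c_{11}$ for odd $n\leq11$. Equality in the
theorem therefore forces $R_n=0$, which for odd $n$ means that $x$ is
constant. Finally,
\[
 x=(0,1000,462,643,493,353,446,149,464,0,681)
\]
has $C_{11}(x)<0.007748$ and $R_{11}(x)>0.37836$, so $c_{11}<0.02048$.
\end{proof}

\subsection{Finite verification}
Every number above comes from rational operations on the stated decimals
and, for the costs, logarithms of rational numbers. Only $W_9(0.6839)$ needs
high precision. The eight ratios of that chain are, to seven decimals,
\begin{gather*}
 0.6839000,\quad1.3235788,\quad0.9728139,\quad1.3417926,\\
 1.0580686,\quad1.3420164,\quad0.9703307,\quad1.3214087.
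\end{gather*}
The exact ratios have sum $9.0139097$ and product $2.1512265$, and
$p_2+\cdots+p_8=3.3151112$, all to the same precision. Thus, to within
$2\cdot10^{-7}$,
\[
 W_9(0.6839)\approx1.0139097-\mu\log2.1512265-0.3697775\,b+2\eta
 \approx1.73\cdot10^{-5}.
\]
The values were obtained by direct decimal arithmetic; no proof-assistant
verification is claimed.

\section{The exact constant in even dimensions}\label{sec:even}
Let $n$ be even. Adding a multiple of $((-1)^i)_i$ to $x$ fixes every $y_i$
and changes $F_b$ affinely. Hence $F_b$ has a minimizer with a zero
coordinate.

\subsection{A difference inequality at a minimizer}
\begin{proposition}\label{prop:diff}
Let $0<\beta\leq1$, and let $x$ be a minimizer of $F_b$ with a zero
coordinate. Then
\begin{equation}\label{eq:diff}
 |\xi_{j+1}-\xi_{j-1}|\leq\beta|\xi_j|\qquad\text{for all }j.
\end{equation}
\end{proposition}
\begin{proof}
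Put $w_j=q_j+(r_j-r_{j-1})/\beta$. Differentiation gives
$y_j\,\partial F_b/\partial x_{j+1}=\beta\bigl(w_j-r_j(1-w_{j+1})\bigr)$, so
\begin{equation}\label{eq:kkt}
 w_j\geq r_j(1-w_{j+1}),\qquad\text{with equality if }p_j>0.
\end{equation}
In either case $p_jw_j=q_{j+1}(1-w_{j+1})$. The definition of $w_j$ also gives
$r_j-\beta p_jw_j=r_{j-1}-\beta q_j(1-w_j)$. Hence there is a constant
$\lambda$ with
\begin{equation}\label{eq:lambda}
 r_j=\lambda+\beta p_jw_j,\qquad r_{j-1}=\lambda+\beta q_j(1-w_j)
 \qquad\text{for all }j.
\end{equation}

\emph{Bounds for $\lambda$.} By \eqref{eq:lambda},
$q_j\xi_j+p_j\xi_{j-1}=\lambda-1+\beta p_jq_j$. Moreover,
\[
 \sum_jy_j^2(q_j\xi_j+p_j\xi_{j-1})=\sum_j\xi_j(x_jy_j+x_{j+2}y_{j+1})
 =\sum_j(x_j^2-x_{j+2}^2)+\sum_jx_jy_{j+1}\xi_j^2\geq0.
\]
As $p_jq_j\leq1/4$, the number $\delta=(1-\lambda)/\beta$ is at most $1/4$. At
an index with $p_j=0$, we have $x_{j+1}=0$, $r_j=\lambda$ and
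$r_{j+1}\leq1\leq r_{j-1}$. There \eqref{eq:lambda} gives
\begin{equation}\label{eq:zero}
 w_j\leq1-\delta,\qquad w_{j+1}\leq\delta.
\end{equation}
Such an index exists, and \eqref{eq:kkt} yields
$1-\delta\geq\lambda(1-\delta)$. Therefore $3/4\leq\lambda\leq1$ and
\begin{equation}\label{eq:lambda4}
 1-\beta\lambda\leq1-4\lambda(1-\lambda)=(2\lambda-1)^2\leq\lambda^4.
\end{equation}

\emph{Bounds for $w_j$.} Consider the statements
\[
 (\mathrm A_j)\quad w_j\leq\lambda+p_j,\qquad\qquad
 (\mathrm B_j)\quad w_j\geq-\lambda r_jq_j.
\]
If $w_j\leq1$, then $q_j\leq r_{j-1}\leq\lambda+1-w_j$ by \eqref{eq:lambda}
and $\beta\leq1$, so $(\mathrm A_j)$ holds.

First, $(\mathrm A_j)$ implies both $(\mathrm B_{j+1})$ and
$w_{j+1}\geq-p_j$. To see this, we may assume $t=-w_{j+1}>0$. Then
$w_j\geq r_j(1+t)>0$, so $r_j\geq\lambda$. By \eqref{eq:lambda},
$(\mathrm A_j)$ and \eqref{eq:lambda4},
\[
 r_jt\leq w_j-r_j\leq p_j(1-\beta w_j)\leq p_j(\lambda^4-\beta\lambda t).
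\]
This gives $t\leq p_j$. Multiplying by $r_j$ and using
$r_j^2\geq\lambda^2$, we also get
\[
 t\leq q_{j+1}(\lambda^2-\beta t/\lambda)
  \leq\lambda q_{j+1}(\lambda-\beta p_{j+1}t)=\lambda q_{j+1}r_{j+1}.
\]

Second, $(\mathrm B_j)$ implies both $(\mathrm A_{j+1})$ and
$w_{j+1}\leq1+q_j$. Here we may assume $w_{j+1}>1$. Then $p_j>0$ by
\eqref{eq:zero}, so $w_j=r_j(1-w_{j+1})<0$ and $r_j<\lambda$. Hence
\[
 w_{j+1}\leq1+\lambda q_j\leq\lambda+1-r_jp_j=\lambda+p_{j+1}.
\]

By \eqref{eq:zero}, statement $(\mathrm A)$ holds at two consecutive indices.
Induction and periodicity now give $-p_j\leq w_{j+1}\leq1+q_j$ for every $j$,
that is, $|1-w_{j+1}-p_j|\leq1$. Finally, \eqref{eq:kkt} gives
\[
 \xi_{j+1}-\xi_{j-1}=\beta(w_j+w_{j+1}-1-p_j\xi_j)
 \geq\beta\xi_j(1-w_{j+1}-p_j).
\]
Equality holds if $p_j>0$, and the left side is nonpositive if $p_j=0$. Both
cases give \eqref{eq:diff}.
\end{proof}

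\subsection{A turning estimate}
Define $v_j=(\xi_j,\xi_{j-1})$ for even $j$ and $v_j=(\xi_{j-1},\xi_j)$ for
odd $j$.

\begin{lemma}\label{lem:turn}
Let $n$ be even and $\beta=2\sin\theta$ with $0<\theta<\pi/2$. Suppose that a
nonzero $n$-periodic real sequence $\xi$ satisfies \eqref{eq:diff}, and that
$0$ lies in the convex hull of the $v_j$. Then $n\theta\geq2\pi$.
\end{lemma}
\begin{proof}
The step from $v_j$ to $v_{j+1}$ is a shear: $(X,Y)\mapsto(X,Y+tX)$ for even
$j$, and $(X,Y)\mapsto(X-tY,Y)$ for odd $j$, with $|t|\leq\beta$. So no $v_j$
vanishes. Choose real arguments $\alpha_j$ of the $v_j$ continuously along
these shears. In both families the argument is nondecreasing in $t$.

The matrices
\[
 M_\pm=\begin{pmatrix}\cos(\theta/2)&\pm\sin(\theta/2)\\
                      \pm\sin(\theta/2)&\cos(\theta/2)\end{pmatrix}
\]
are positive definite. Let $\phi_\pm(\alpha)$ be the argument of
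$M_\pm(\cos\alpha,\sin\alpha)^T$ that lies within $\pi/2$ of $\alpha$. These
functions increase, and $\phi_\pm(\alpha+\pi)=\phi_\pm(\alpha)+\pi$. If
$O_\theta$ denotes rotation by $\theta$, then
\[
 M_-\begin{pmatrix}1&0\\\beta&1\end{pmatrix}=O_\theta M_+,\qquad
 M_+\begin{pmatrix}1&-\beta\\0&1\end{pmatrix}=O_\theta M_-.
\]
By continuity from $\theta=0$, the corresponding identities hold for the real
arguments. For even $j$, apply the first one to the step and to its inverse:
\[
 \phi_-(\alpha_{j+1})\leq\phi_+(\alpha_j)+\theta,\qquad
 \phi_-(\alpha_j)\leq\phi_+(\alpha_{j+1})+\theta.
\]
For odd $j$ the same inequalities hold with $\phi_+$ and $\phi_-$ exchanged.
Put $(A_j,B_j)=(\phi_+(\alpha_j),\phi_-(\alpha_j))$ for even $j$, and take the
opposite order for odd $j$. Then
\[
 A_{j+1}-A_j\leq\theta,\qquad B_j-B_{j+1}\leq\theta\qquad\text{for all }j.
\]
If $\alpha_{j+n}-\alpha_j$ is a nonzero multiple of $2\pi$, summing one of
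these over a period proves the claim. Otherwise $\alpha$ is periodic. The
$v_j$ lie in no open half-plane bounded by a line through the origin, so
there are $j<l<j+n$ with $\alpha_l\geq\alpha_j+\pi$. Then
\[
 n\theta\geq(A_l-A_j)+(B_l-B_{j+n})
 =(\phi_++\phi_-)(\alpha_l)-(\phi_++\phi_-)(\alpha_j)\geq2\pi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(a)]
Let $0<b<\sin(2\pi/n)$, so that $\beta<1$. Suppose that $\min F_b<0$, and take
a minimizer with a zero coordinate. Its sequence $\xi$ is nonzero by
\eqref{eq:RU} and satisfies \eqref{eq:diff}. Each component of
$\sum_jx_{j+1}v_j$ is the sum of $\xi_jy_{j+1}=x_j-x_{j+2}$ over one parity
class, and so vanishes. Lemma~\ref{lem:turn} gives $b\geq\sin(2\pi/n)$, a
contradiction. By \eqref{eq:equiv}, $c_n\geq1-1/\sin(2\pi/n)$.

Conversely, put $\theta=2\pi/n$ and take $x_j=\varepsilon(1+\cos j\theta)$ for
even $j$ and $x_j=1-\varepsilon\sin j\theta$ for odd $j$. Then
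$x_{j-1}-x_{j+1}$ equals $2\varepsilon\sin\theta\cos j\theta$ for even $j$ and
$2\varepsilon\sin\theta\sin j\theta$ for odd $j$. As $\varepsilon\downarrow0$,
\begin{align*}
 R_n&=\tfrac12\sum_j\xi_j^2+O(\varepsilon^3)
     =n\varepsilon^2\sin^2\theta+O(\varepsilon^3),\\
 U_n&=2\sum_{j\text{ even}}p_{j-1}\xi_{j-1}
     =n\varepsilon^2\sin\theta+O(\varepsilon^3).
\end{align*}
Hence $C_n/R_n\to1-1/\sin\theta$.
\end{proof}

\section{The asymptotic constant in odd dimensions}\label{sec:odd}
Call an $H^1$ path $(X,Y):[0,1]\to\R_{\geq0}^2\setminus\{0\}$
\emph{admissible} if it runs from $(0,1)$ to $(1,0)$. Put
\[
 \mathcal E=\int_0^1\frac{\dot X^2+\dot Y^2}{(X+Y)^2}\,dt,\qquad
 \mathcal U=-\int_0^1\frac{Y\dot X+X\dot Y}{(X+Y)^2}\,dt.
\]

\begin{proposition}\label{prop:paths}
Every admissible path satisfies $\mathcal E\geq\Lambda\,\mathcal U$. The
constant cannot be increased, even for Lipschitz paths.
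\end{proposition}
\begin{proof}
Use the coordinates $u=(X-Y)/(X+Y)$ and $\tau=\frac12\log(X^2+Y^2)$. Then $u$
runs from $-1$ to $1$, $\int d\tau=0$, and
\[
 2\mathcal E=\int_0^1\Bigl((1+u^2)\dot\tau^2+\frac{\dot u^2}{1+u^2}\Bigr)dt,
 \qquad 2\,\mathcal U=A:=\int u^2\,d\tau.
\]
Let $\mathcal L$ be the length of the path in the metric given by the first
integrand. Then $2\mathcal E\geq\mathcal L^2$, with equality at constant
speed. The set $D$ consists exactly of the pairs for which
$(\kappa u^2-\sigma)^2\leq1+u^2$ on $[-1,1]$. For such a pair, the
Cauchy--Schwarz inequality gives
\[
 \mathcal L\geq\int(\kappa u^2-\sigma)\,d\tau
 +\int\frac{\sqrt{1+u^2-(\kappa u^2-\sigma)^2}}{1+u^2}\,du
 =\kappa A+I(\kappa,\sigma).
\]
For $A>0$ and $\kappa>0$ it follows that $\mathcal L^2\geq4\kappa IA$. This
proves the inequality.

For sharpness, let $\ell(A,T)$ be the infimum of the lengths of graphs
$d\tau=f(u)\,du$ with $f\in L^\infty(-1,1)$, $\int u^2f=A$ and $\int f=T$. This
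is a finite convex function on $\R^2$, and $\ell\geq\max(|A|,\pi/2)$. So
$\ell(A,0)^2/A$ attains its minimum over $A>0$ at some $A_0$. Then
$\kappa=\ell(A_0,0)/(2A_0)$ is a subgradient of $\ell(\cdot,0)$ at $A_0$, and
it extends to a subgradient $(\kappa,-\sigma)$ of $\ell$ at $(A_0,0)$. Hence
\[
 \kappa A_0=\ell(A_0,0)-\kappa A_0=\inf_f\int_{-1}^1
 \Bigl(\sqrt{(1+u^2)f^2+(1+u^2)^{-1}}-(\kappa u^2-\sigma)f\Bigr)du,
\]
where $f\in L^\infty$ is now unconstrained. Finiteness forces
$(\kappa,\sigma)\in D$, and pointwise minimization shows that the infimum is
$I(\kappa,\sigma)$. Therefore $\ell(A_0,0)^2/A_0=4\kappa I\leq\Lambda$. Nearly
minimizing graphs, traversed at constant speed, give the required paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(b)]
Given a Lipschitz admissible path and $0\leq j<n$, put $x_j=X(j/n)$ for even
$j$ and $x_j=Y(j/n)$ for odd $j$. For large odd $n$, the endpoint conditions
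give $x\in\Omega_n$ and $\xi_j=O(1/n)$ at every cyclic index. By
\eqref{eq:RU}, $nR_n\to\mathcal E$ and $U_n\to\mathcal U$.
Proposition~\ref{prop:paths} then gives $\limsup c_n/n\leq-1/\Lambda$.

Conversely, let $0<\Lambda'<\Lambda$ and suppose that $\min F_{\Lambda'/n}<0$
for infinitely many odd $n$. By Lemma~\ref{lem:boundary}, we may take
minimizers with $x_0=0$ and $x_1=1$. Since $R_n<\Lambda'U_n/n\leq\Lambda'$, the
$r_j$ stay in a fixed compact subset of $(0,\infty)$, and
$\sum\xi_j^2=O(R_n)$. Together with $U_n\leq(n\sum\xi_j^2)^{1/2}$, this gives
$\sum\xi_j^2=O(1/n)$. Hence $\sum|\xi_j|=O(1)$, and the $y_j$ are bounded above
and away from zero.

Interpolate the even and the odd entries separately, linearly between the
times $j/n$. The resulting paths are bounded in $H^1$, so a subsequence
converges weakly in $H^1$ and uniformly. The limit is admissible, because
$x_n=0$ has odd index and $x_{n+1}=1$ has even index. In \eqref{eq:RU}, $U_n$
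is linear in the derivatives with uniformly convergent coefficients, and
$R_n=(\frac12+o(1))\sum\xi_j^2$. Thus $U_n\to\mathcal U$, and weak lower
semicontinuity gives
\[
 0<\mathcal E\leq\liminf nR_n\leq\Lambda'\,\mathcal U.
\]
This contradicts Proposition~\ref{prop:paths}. By \eqref{eq:equiv},
$c_n\geq1-n/\Lambda'$ for all large odd $n$. Let $\Lambda'\uparrow\Lambda$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The constants $c_n$ place the inequalities of Vasc and Shapiro on one scale.
The last valid case of the first holds with the small margin
$c_{11}=0.0204\ldots$, while the last valid even case of the second holds
with no margin, since $c_{12}=-1$.

We have enclosed $c_{11}$ but have not found its exact value, and the
coefficient $1/49$ is not claimed to be close to optimal for $n=3,5,7,9$. For
$n=6,8,10$, the test tuples of Section~\ref{sec:even} still give
$c_n\leq1-1/\sin(2\pi/n)$. Our proof of the reverse inequality needs
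$\beta\leq1$, so it leaves these three cases open.

\begin{thebibliography}{99}
\bibitem{BM} P.~J. Bushell and J.~B. McLeod, Shapiro's cyclic inequality for
even $n$, \emph{J. Inequal. Appl.} 7 (2002), 331--348.
\bibitem{Dr} V.~G. Drinfeld, A cyclic inequality, \emph{Math. Notes} 9 (1971),
68--71.
\bibitem{El} \'A. Elbert, On a cyclic inequality, \emph{Period. Math. Hungar.}
4 (1973), 163--168.
\bibitem{GL} E.~K. Godunova and V.~I. Levin, A cyclic sum with 12 terms,
\emph{Math. Notes} 19 (1976), 510--517.
\bibitem{GQCF} D. Guo, R. Qiu, Y. Cao and R. Feng, A finite certificate for the
positive $n=9$ Vasc inequality, arXiv:2606.06136, 2026.
\bibitem{GQCFG} D. Guo, R. Qiu, Y. Cao, R. Feng and X.-S. Gao, Exact rational
certificates and a Lean formalization of the eleven-variable Vasc inequality,
arXiv:2610.13463, 2026.
\bibitem{No} P. Nowosad, Isoperimetric eigenvalue problems in algebras,
\emph{Comm. Pure Appl. Math.} 21 (1968), 401--465.
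\bibitem{ST} J.~L. Searcy and B.~A. Troesch, A cyclic inequality and a related
eigenvalue problem, \emph{Pacific J. Math.} 81 (1979), 217--226.
\bibitem{Tr} B.~A. Troesch, The shooting method applied to a cyclic inequality,
\emph{Math. Comp.} 34 (1980), 175--184.
\bibitem{XY} T. Xu and W. Yu, A finite certificate for the positive $n=11$ Vasc
inequality, arXiv:2610.04549, 2026.
\bibitem{Ya} S. Yamagami, Cyclic inequalities, \emph{Proc. Amer. Math. Soc.}
118 (1993), 521--527.
\end{thebibliography}
\end{document}
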